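\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\ms}{\mathbf{m}_{s}}
\newcommand{\hms}{\widehat{\mathbf{m}}_{s}}

\title{Elementary proofs for the deepest point \\ in infinite dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth function is expected to single out a center of a distribution. Chakraborty and Chaudhuri showed that the band depth and the half-region depth fail to do so for symmetric Feller processes: the first is zero everywhere, and the second is zero at the center of symmetry. We derive this theorem from a single identity, which follows directly from the definition of a Feller process. The argument treats every curve and both depths at once, and it needs neither the symmetry nor the densities assumed in the original statement. We also give an elementary proof of the principal positive result of the same authors, the strong consistency in norm of the empirical spatial median in a separable Hilbert space. Grouping the observations in pairs reduces it to the convergence of two averages of bounded independent variables.
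\end{abstract}

\section{Introduction}
\label{sec1}
One way to define the median of a random curve is to choose a depth function and maximize it. Chakraborty and Chaudhuri \cite{CC14b} examined when this produces a useful center in infinite dimensions. Their main result, Theorem 2.2 in \cite{CC14b}, says that it does not for the band depth \cite{LPR09} and the half-region depth \cite{LPR11} of a symmetric Feller process. Their principal positive result, Theorem 4.2.2, says that the deepest point for the spatial depth is consistently estimated, in norm, by its empirical version. We give simpler proofs of both theorems, in each case under weaker hypotheses. Their remaining theorem, on modified and integrated depths, is a direct computation with Fubini's theorem, and we do not revisit it.

The proof of degeneracy in \cite{CC14b} has three stages. A theorem from \cite{LPR09} shows that the finite dimensional band depth is largest at the center of symmetry. A limit along dyadic grids transfers this to $C[0,1]$. Finally, a zero-one law for the hitting times of a multivariate Feller process shows that the center has depth zero. The companion paper \cite{CC14a}, which also assumes symmetry, obtains depth zero for almost every curve. The work closest to ours is that of Kuelbs and Zinn \cite[Proposition 3]{KZ15}. They proved that the half-region depth vanishes everywhere for a process that has continuous marginal distributions and obeys Blumenthal's zero-one law. In Section \ref{sec2}, we form the events they considered for the minimum and the maximum of several paths. One conditioning step then replaces all three stages, and the center of symmetry plays no role.

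For the spatial median, the proof in \cite{CC14b} combines a lemma of Cadre \cite{Cadr01} on convergence of the objective values, a Taylor expansion, a uniform lower bound on the Hessian from \cite{CCZ13}, and a separate argument that the empirical medians stay bounded. Consistency under minimal assumptions has since been proved by Romon \cite{Romo22} in a class of Banach spaces and by Jaffe \cite{Jaff24} in a class of metric spaces. The argument in \cite{Jaff24} establishes boundedness, extracts a weakly convergent subsequence, identifies its limit, and then improves the mode of convergence by the Kadec--Klee property. Sch\"otz \cite{Scho25} obtained rates in Hadamard spaces by an algorithmic stability argument. In Section \ref{sec3}, we bound the error directly by a ratio of two sample averages. This requires no Hessian, weak topology, uniform law of large numbers or preliminary bound on the estimator.

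\section{The deepest point for the band and half-region depths}
\label{sec2}
Let $\bX=\{X_t\}_{t\in[0,1]}$ be a random element of $C[0,1]$, let $\bX_i=\{X_{i,t}\}_{t\in[0,1]}$, $i\geq1$, be independent copies of it, and fix $J\geq2$. The two depths of a curve $\bx=\{x_t\}_{t\in[0,1]}\in C[0,1]$ are
\begin{align*}
BD(\bx) &= \sum_{j=2}^{J} P\Big(\min_{i\leq j}X_{i,t}\leq x_t\leq\max_{i\leq j}X_{i,t}\ \text{ for all } t\Big),\\
HRD(\bx) &= \min\big\{P(X_t\leq x_t\ \text{ for all } t),\ P(X_t\geq x_t\ \text{ for all } t)\big\}.
\end{align*}
Write $C_0(\mathbb{R})$ for the continuous functions vanishing at infinity, with the supremum norm. As in \cite[Chapter III]{RY91}, $\bX$ is a Feller process if it is Markov and its transition operators $T_t$ form a strongly continuous contraction semigroup on $C_0(\mathbb{R})$. Suppose that it starts at a point $b\in\mathbb{R}$. For $f\in C_0(\mathbb{R})$ and $t\in(0,1]$, we then have, almost surely,
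\begin{equation}\label{eq1}
E\{f(X_t)\mid X_r,\ r\leq s\}=T_{t-s}f(X_s)\longrightarrow T_tf(b)=Ef(X_t)\quad\text{as } s\downarrow0,
\end{equation}
because $\|T_{t-s}f-T_tf\|_\infty\leq\|f-T_sf\|_\infty\to0$, the function $T_tf$ is continuous, and $X_s\to b$. We use nothing else about Feller processes.

\begin{theorem}\label{thm1}
Suppose that $\bX$ is a Feller process with continuous paths and a fixed starting point, and that the law of $X_t$ has no atoms for $t\in(0,1]$. Then $BD(\bx)=HRD(\bx)=0$ for every $\bx\in C[0,1]$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $\bx$ and $j\geq1$, and consider the events
\begin{align*}
A&=\Big\{\min_{i\leq j}X_{i,t}\leq x_t\ \text{ for all sufficiently small } t>0\Big\},\\
B&=\Big\{\max_{i\leq j}X_{i,t}\geq x_t\ \text{ for all sufficiently small } t>0\Big\}.
\end{align*}
It suffices to show that $\min\{P(A),P(B)\}=0$. Indeed, this minimum is an upper bound for the term with index $j$ in $BD(\bx)$ when $j\geq2$, and for $HRD(\bx)$ when $j=1$.

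Let $0<s<t\leq1$ and $f\in C_0(\mathbb{R})$. The event $A$ is determined by the $j$ paths on $[0,s]$; it is measurable because rational times suffice in its definition. Conditioning on these initial segments, and using the independence of the copies, (\ref{eq1}) and bounded convergence, we get
\[
E\Big[1_A\prod_{i\leq j}f(X_{i,t})\Big]
=E\Big[1_A\prod_{i\leq j}T_{t-s}f(X_{i,s})\Big]
\ \xrightarrow[s\downarrow0]{}\ P(A)\{Ef(X_t)\}^{j}.
\]
The left side does not involve $s$, so it equals the limit. Letting $f\geq0$ increase to the indicator of $(x_t,\infty)$ gives the identity
\begin{equation}\label{eq2}
P\Big(A\cap\Big\{\min_{i\leq j}X_{i,t}>x_t\Big\}\Big)=P(A)\,P(X_t>x_t)^{j}.
\end{equation}
By the definition of $A$, the indicator of the event on the left is eventually zero as $t\downarrow0$. Hence $P(A)P(X_t>x_t)^j\to0$, and in the same way $P(B)P(X_t<x_t)^j\to0$. Since $P(X_t=x_t)=0$, for each $t>0$ one of $P(X_t>x_t)$ and $P(X_t<x_t)$ is at least $1/2$. Therefore
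\[
2^{-j}\min\{P(A),P(B)\}\leq P(A)P(X_t>x_t)^j+P(B)P(X_t<x_t)^j\longrightarrow0. \qedhere
\]
\end{proof}

Theorem 2.2 in \cite{CC14b} assumes in addition that $\bX$ is symmetric about a curve $\ba$, and that its finite dimensional marginals have positive densities near their centers. Its conclusion is that $BD\equiv0$ and $HRD(\ba)=0$, so it is contained in Theorem \ref{thm1}. The assertion that $HRD\equiv0$ is due to Kuelbs and Zinn \cite{KZ15}, and for $j=1$ the events $A$ and $B$ are theirs. Letting $s\downarrow0$ in the Markov property is the classical device behind Blumenthal's law (see \cite[Chapter III]{RY91}). Here it is needed for only one time $t$ at once, and the zero-one law itself is never used.

The proof needs only the convergence of the conditional expectations in (\ref{eq1}), and the absence of atoms, for a sequence of times $t$ decreasing to $0$. In particular, time homogeneity is irrelevant. For example, given the path of a standard Brownian bridge up to time $s<t<1$, the variable $X_t$ is normal with mean $X_s(1-t)/(1-s)$ and variance $(t-s)(1-t)/(1-s)$, so the required convergence holds. By the reverse martingale theorem, it also holds for any process whose $\sigma$-field $\bigcap_{s>0}\sigma(X_r:r\leq s)$ is trivial, whether or not the process is Markov.

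\section{Asymptotic consistency of the empirical spatial median}
\label{sec3}
Now let $\bX,\bX_1,\bX_2,\ldots$ be i.i.d.\ random elements of a real separable Hilbert space $\mathcal{X}$, and put
\[
g(\bz)=E\{\|\bX-\bz\|-\|\bX\|\},\qquad
g_n(\bz)=\frac1n\sum_{i=1}^{n}\{\|\bX_i-\bz\|-\|\bX_i\|\}.
\]
A spatial median $\ms$ is a minimizer of $g$, and an empirical spatial median $\hms$ is a minimizer of $g_n$. Both exist, because these functions are convex and continuous and are asymptotic to $\|\bz\|$ as $\|\bz\|\to\infty$. We do not assume uniqueness.

\begin{theorem}\label{thm2}
If no line in $\mathcal{X}$ has probability one under the law of $\bX$, then $\|\hms-\ms\|\to0$ almost surely as $n\to\infty$.
\end{theorem}

Theorem 4.2.2 in \cite{CC14b} has the same conclusion, under the further assumptions that $\bX$ is nonatomic and that $E\{\|\bz-\bX\|^{-1}\}$ is bounded on bounded sets. That these can be removed is known (see \cite{Jaff24, Romo22}), and our contribution is the proof. Its idea is that the distance to one observation is curved in every direction but one, so the sum of the distances to two observations in different directions is curved in all of them.

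\begin{proof}[Proof of Theorem \ref{thm2}]
Translate so that $\ms=\bo$, and write $\bu(\bx)=\bx/\|\bx\|$ for $\bx\neq\bo$. Put $p=P(\bX=\bo)$ and $\bv=E\{\bu(\bX)1_{\{\bX\neq\bo\}}\}$. For every $\bh$, bounded convergence gives
\[
0\leq\lim_{t\downarrow0}g(t\bh)/t=p\|\bh\|-\langle\bv,\bh\rangle,
\]
and the choice $\bh=\bv$ shows that $\|\bv\|\leq p$. Define $\bu(\bo)=-\bv/p$ if $p>0$, and $\bu(\bo)=\bo$ otherwise. Then $\|\bu\|\leq1$ everywhere and $E\bu(\bX)=\bo$.

Let $\|\bz\|\leq1$. By the Cauchy--Schwarz inequality,
\[
\Delta(\bx,\bz):=\|\bx-\bz\|-\|\bx\|+\langle\bu(\bx),\bz\rangle
=\|\bx-\bz\|-\langle\bu(\bx),\bx-\bz\rangle\geq0.
\]
If $\bx\neq\bo$, the vectors $\bz$ and $\bz-\bx$ have the same component orthogonal to $\bx$. Factoring a difference of squares, we obtain
\begin{equation}\label{eq3}
\|\bz\|^2-\langle\bu(\bx),\bz\rangle^2
=\|\bx-\bz\|^2-\langle\bu(\bx),\bx-\bz\rangle^2
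\leq2(1+\|\bx\|)\,\Delta(\bx,\bz).
\end{equation}
The Gram matrix of two unit vectors $\bu_1,\bu_2$ has largest eigenvalue $1+|\langle\bu_1,\bu_2\rangle|$, so
$\langle\bu_1,\bz\rangle^2+\langle\bu_2,\bz\rangle^2\leq(1+|\langle\bu_1,\bu_2\rangle|)\|\bz\|^2$.
Adding (\ref{eq3}) for two nonzero points $\bx$ and $\by$ therefore gives
\begin{equation}\label{eq4}
\Delta(\bx,\bz)+\Delta(\by,\bz)\geq\kappa(\bx,\by)\|\bz\|^2,
\quad\text{where}\quad
\kappa(\bx,\by)=\frac{1-|\langle\bu(\bx),\bu(\by)\rangle|}{2(1+\|\bx\|+\|\by\|)}.
\end{equation}
We set $\kappa(\bx,\by)=0$ if $\bx$ or $\by$ is $\bo$, and the inequality remains true. Now define
\[
K_n=\frac1n\sum_{k=1}^{\lfloor n/2\rfloor}\kappa(\bX_{2k-1},\bX_{2k}),
\qquad
\bS_n=\frac1n\sum_{i=1}^{n}\bu(\bX_i).
\]
Summing (\ref{eq4}) over consecutive pairs of observations, and dropping one nonnegative term if $n$ is odd, we find that for all $\|\bz\|\leq1$,
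\[
g_n(\bz)=\frac1n\sum_{i=1}^{n}\Delta(\bX_i,\bz)-\langle\bS_n,\bz\rangle
\geq K_n\|\bz\|^2-\|\bS_n\|\,\|\bz\|.
\]
Since $g_n$ is convex and $g_n(\hms)\leq g_n(\bo)=0$, we have $g_n(\bz)\leq0$ at the point $\bz=\hms/\max\{1,\|\hms\|\}$. Consequently,
\begin{equation}\label{eq5}
K_n\min\{1,\|\hms\|\}\leq\|\bS_n\|.
\end{equation}

It remains to find the limits of the two averages. The function $\kappa$ takes values in $[0,1/2]$ and is positive at linearly independent pairs. As no line has probability one, $\bX_1$ and $\bX_2$ are linearly independent with positive probability. So the strong law of large numbers gives $K_n\to\frac12E\kappa(\bX_1,\bX_2)>0$ almost surely. The vectors $\bu(\bX_i)$ are independent and centered, with norm at most $1$, so $E\|\bS_n\|^2\leq1/n$. Thus $\sum_k\|\bS_{k^2}\|^2<\infty$ almost surely. Since $\|\bS_n\|\leq\|\bS_{k^2}\|+2/k$ for $k^2\leq n<(k+1)^2$, it follows that $\bS_n\to\bo$ almost surely. The theorem now follows from (\ref{eq5}).
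\end{proof}

The proof applies to each minimizer of $g$, so it also recovers Kemperman's result \cite{Kemp87} that $\ms$ is unique. Moreover, (\ref{eq5}) and the bound $E\|\bS_n\|^2\leq1/n$ give $\|\hms-\ms\|=O_P(n^{-1/2})$ with no further assumption.

Quadratic growth of the objective is a familiar tool for spatial medians. It appears as a Hessian bound in \cite{CCZ13}, as a variance inequality in \cite{Scho23}, and as a growth condition for the empirical objective in $\mathbb{R}^d$ in \cite{MS23}. Inequality (\ref{eq3}) is an elementary estimate of the same kind. The use of convexity to localize a minimizer is also standard (see, e.g., \cite{HP93}). What shortens the present argument is the pairing in (\ref{eq4}). Its coefficient does not depend on the direction of $\bz$, so uniformity over the noncompact unit ball is obtained before any limit is taken. The argument relies on the inner product, and it does not replace the results of \cite{Jaff24, Romo22} in more general spaces.

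\begin{thebibliography}{99}

\bibitem{Cadr01}
B.~Cadre, Convergent estimators for the $L_1$-median of a Banach valued random variable, Statistics 35 (2001) 509--521.

\bibitem{CCZ13}
H.~Cardot, P.~C\'enac, P.-A.~Zitt, Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm, Bernoulli 19 (2013) 18--43.

\bibitem{CC14a}
A.~Chakraborty, P.~Chaudhuri, On data depth in infinite dimensional spaces, Ann. Inst. Statist. Math. 66 (2014) 303--324.

\bibitem{CC14b}
A.~Chakraborty, P.~Chaudhuri, The deepest point for distributions in infinite dimensional spaces, arXiv:1402.2786 (2014).

\bibitem{HP93}
N.L.~Hjort, D.~Pollard, Asymptotics for minimisers of convex processes, technical report (1993), arXiv:1107.3806.

\bibitem{Jaff24}
A.Q.~Jaffe, Fr\'echet means in infinite dimensions, arXiv:2410.17214 (2024).

\bibitem{Kemp87}
J.H.B.~Kemperman, The median of a finite measure on a Banach space, in: Statistical Data Analysis Based on the $L_1$-Norm and Related Methods, North-Holland, Amsterdam, 1987, pp.~217--230.

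\bibitem{KZ15}
J.~Kuelbs, J.~Zinn, Half-region depth for stochastic processes, J. Multivariate Anal. 142 (2015) 86--105. Numbering as in arXiv:1401.5817.

\bibitem{LPR09}
S.~L\'opez-Pintado, J.~Romo, On the concept of depth for functional data, J. Amer. Statist. Assoc. 104 (2009) 718--734.

\bibitem{LPR11}
S.~L\'opez-Pintado, J.~Romo, A half-region depth for functional data, Comput. Statist. Data Anal. 55 (2011) 1679--1695.

\bibitem{MS23}
S.~Minsker, N.~Strawn, The geometric median and applications to robust mean estimation, arXiv:2307.03111 (2023).

\bibitem{RY91}
D.~Revuz, M.~Yor, Continuous Martingales and Brownian Motion, Springer-Verlag, Berlin, 1991.

\bibitem{Romo22}
G.~Romon, Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces, arXiv:2211.00035 (2022).

\bibitem{Scho23}
C.~Sch\"otz, Variance inequalities for transformed Fr\'echet means in Hadamard spaces, arXiv:2310.13668 (2023).

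\bibitem{Scho25}
C.~Sch\"otz, Transformed Fr\'echet means for robust estimation in Hadamard spaces, arXiv:2511.06933 (2025).

\end{thebibliography}

\end{document}
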